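# On the Robust Sample Complexity of All-Pairs and Output-Code Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Liu bound the sample complexity of proper robust multiclass learning from above by the adversarial graph dimension (AG-dimension) and from below by the adversarial Natarajan dimension (AN-dimension). We determine how far these bounds can be improved for two standard ways of building multiclass predictors from halfspaces. Consider all-pairs (one-vs-one) voting with $k$ classes in $\mathbb R^d$, where $d\ge k$ and $k$ exceeds an absolute constant, against a Euclidean ball of any positive radius. We show that the AG-dimension is $\Theta(dk^3)$, although the graph dimension and the AN-dimension are $O(dk^2\log k)$. Every proper learner pays for this increase. At constant confidence, and for all $\epsilon$ below an absolute constant, the proper sample complexity is $\Theta(dk^3/\epsilon^2)$ in the agnostic setting and $\Theta(dk^2(k+\log\frac1\epsilon)/\epsilon)$ in the realizable setting. We prove corresponding tight bounds for binary output codes whose distance is at least a quarter of their length, and we also determine the AG-dimension when $d<k$ and $d$ exceeds an absolute constant. The lower bounds hold for every $\ell_p$ ball with $1\le p\le\infty$.

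## 1 Introduction

Multiclass predictors are often assembled from halfspaces. One-vs-all uses one halfspace per class, all-pairs voting uses one per pair of classes, and an error-correcting output code uses one per column of a code matrix [3, 4]. Without an adversary, the graph dimension of each method is at most its number of parameters times a logarithmic factor [2]. Codes of large distance have also been proposed as a defense against adversarial examples [5, 6], so it matters how much data they need in order to be robust.

Xu and Liu [1] place the sample complexity of proper robust learning between the AN-dimension and the AG-dimension. For the argmax of $k$ linear scores under $\ell_p$ perturbations, their bounds on both dimensions match the non-adversarial bounds of [2]. They separate the two dimensions using a specially constructed class. Is robustness also free for the other linear methods of [2]? If the two dimensions differ on such a class, which one gives the sample complexity?

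We show that an $\ell_p$ adversary raises the dimension of all-pairs voting by a factor of at least $\min\{d,k\}$, up to a logarithm. For binary codes of length $l$ and distance at least $l/4$, the factor is $\min\{d,l\}$. For the Euclidean ball and sufficiently large parameters, we determine the AG-dimension of both classes up to constants. When $d\ge k$ (respectively $d\ge l$), it is also the true cost of proper agnostic learning. On these classes the agnostic upper bound of [1] therefore cannot be improved, while its lower bound is polynomially far from the truth.

The proof has two parts. First, the adversary's search over its ball can read many bits from each weight of a vote of halfspaces, which makes the AG-dimension large. This alone does not make learning hard, since a learner may avoid such votes. We therefore construct a distribution that pins down all the halfspaces of a vote at once. In high dimension, it does so for every learner whose error is below an absolute constant.

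**Related work.** The adversarial VC-dimension of one halfspace is $d+1$ for every norm [7]. Rademacher bounds for robust linear multiclass predictors appear in [13]. Proper robust learning can fail for specially constructed classes [8], and for bounded linear classifiers with specially constructed perturbation sets [9]. Improper learners attain the non-adversarial rates for all binary classes [10, 11], so the restriction to proper learners, which we share with [1], is essential. For semialgebraic classes with $P$ parameters and description complexity $D$, Filmus et al. [12] bound the analogous strategic VC-dimension by $O(P^2d\log D)$. Our upper bound is linear in $P$. For the classes studied here, we know of no earlier robust lower bound that exceeds the number of parameters by more than a logarithmic factor.

We borrow several ideas. The upper bound counts sign patterns as in [14]. Storing bits in weights comes from the bit-extraction method [15, 16]. The observation that a proper learner can be forced to guess where to err is from [8], and the coupon-collector argument for a factor $\log\frac1\epsilon$ is used in [17]. The idea of working between two closest rows of a code is from [2].

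## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take $\log$ to base 2. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

Let $\mathcal X=\mathbb R^d$, $\mathcal Y=[k]$ and $\mathcal U(x)=\{z:\|z-x\|_p\le r\}$, where $p\in[1,\infty]$ and $r>0$. A predictor $h$ is *correct* on an example $(x,y)$ if $h(z)=y$ for all $z\in\mathcal U(x)$. Otherwise it *errs*. The adversarial risk $R_{\mathcal U}(h;\mathcal D)$ is the probability that $h$ errs on an example drawn from $\mathcal D$.

All learners are *proper*: they return a member of the class $\mathcal H$. We write $m^{ag}_{\mathcal H,\mathcal U}(\epsilon)$ for the least sample size from which some learner has risk at most $\inf_{h\in\mathcal H}R_{\mathcal U}(h;\mathcal D)+\epsilon$ with probability at least $11/12$, for every $\mathcal D$. The quantity $m^{re}_{\mathcal H,\mathcal U}(\epsilon)$ is defined in the same way for distributions on which some $h\in\mathcal H$ has risk zero. Throughout, $\epsilon\le 1/2$.

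**Definition 1** ([1]). The *AG-dimension* $d_G^{\mathcal U}(\mathcal H)$ is the largest number of examples such that, for each subset of them, some $h\in\mathcal H$ is correct exactly on that subset. The *AN-dimension* $d_N^{\mathcal U}(\mathcal H)$ is the largest number of points, each with two distinct labels, such that for each selection of one label per point, some $h\in\mathcal H$ is correct on all the resulting examples.

For $r=0$ these are the graph dimension $d_G$ and the Natarajan dimension $d_N$.

**Theorem 1** ([1], Theorems 4 and 6). *For every nontrivial class and small $\epsilon$,*
$$\Omega\Big(\frac{d_N^{\mathcal U}}{\epsilon}\Big)\le m^{re}_{\mathcal H,\mathcal U}(\epsilon)\le O\Big(\frac{d_G^{\mathcal U}\log\frac1\epsilon}{\epsilon}\Big),\qquad \Omega\Big(\frac{d_N^{\mathcal U}}{\epsilon^2}\Big)\le m^{ag}_{\mathcal H,\mathcal U}(\epsilon)\le O\Big(\frac{d_G^{\mathcal U}}{\epsilon^2}\Big).$$

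**Definition 2** (Output codes, as in [2]). For $M\in\{-1,0,1\}^{k\times l}$, the class $\mathcal H_M$ consists of the predictors
$$h(x)=\arg\max_{y\in[k]}\sum_{j=1}^l M_{yj}\operatorname{sign}f_j(x),$$
where $f_1,\dots,f_l$ are affine functions on $\mathbb R^d$. Here $\operatorname{sign}0=1$, and ties go to the smallest label.

A code is *binary* if its entries are $\pm1$, and its *distance* is the least Hamming distance between two rows. The one-vs-all class $\mathcal H_{\rm OvA}$ has $l=k$, with $1$ on the diagonal and $-1$ elsewhere. The all-pairs class $\mathcal H_{\rm AP}$ has one column for each pair of labels, with entries $-1,1$ in those two rows and $0$ elsewhere. Thus each pair of labels plays a *duel* decided by a halfspace, and the label with the most wins is returned.

By Sauer's lemma, $l$ halfspaces have at most $(em/(d+1))^{(d+1)l}$ behaviors on $m>d$ points. Hence
$$d_N^{\mathcal U}(\mathcal H_M)\le d_N(\mathcal H_M)\le d_G(\mathcal H_M)=O(dl\log 2l).\tag{1}$$

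Our bounds use the function
$$\mu(d,n)=\begin{cases}n,&n\le d,\\ d\log(2n/d),&n>d.\end{cases}$$
It is increasing in $n$, and it satisfies $\mu(d,n)\ge\log 2n$, $\ \mu(d,2n)=O(\mu(d,n))$ and $\sum_{i\le d}\binom ni2^i=2^{O(\mu(d,n))}$.

## 3 AG-dimension and upper bounds for output codes

We first bound the cost of robustness in terms of the number of columns involved in comparing two labels.

**Theorem 2.** *Suppose that any two rows of $M\in\{-1,0,1\}^{k\times l}$ differ in at most $\bar\Delta\ge1$ columns. Put $\mu_M=\min\{\mu(d,l),\ \mu(d,\bar\Delta)+\log kl\}$. For $p=2$,*
$$d_G^{\mathcal U}(\mathcal H_M)=O(dl\mu_M),\qquad m^{re}_{\mathcal H_M,\mathcal U}(\epsilon)=O\Big(\frac{dl(\mu_M+\log\frac1\epsilon)}{\epsilon}\Big),\qquad m^{ag}_{\mathcal H_M,\mathcal U}(\epsilon)=O\Big(\frac{dl\mu_M}{\epsilon^2}\Big).$$
*For $p\in\{1,\infty\}$ the same bounds hold with $\mu_M+d$ in place of $\mu_M$.*

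*Proof.* Let $p=2$. We use $P=l(d+1)+1$ parameters: the coefficients of the $f_j$, and a number $\eta>0$.

Fix an example $(x,y)$. Take sets $I^-\subseteq I\subseteq[l]$ such that $|I|\le d$ and some row differs from row $y$ in every column of $I$. The associated *candidate* is the Euclidean projection of $x$ onto
$$\{z: f_j(z)=0\text{ for }j\in I\setminus I^-,\ f_j(z)=-\eta\text{ for }j\in I^-\}.$$
It is defined when the gradients of the $f_j$, $j\in I$, are independent. There are $2^{O(\mu_M)}$ candidates.

For fixed $h$ and all small $\eta$, we claim that $h$ errs on $(x,y)$ if and only if some candidate lies in $\mathcal U(x)$ and has a label other than $y$. One direction is immediate. For the other, let $z\in\mathcal U(x)$ have $h(z)=y'\ne y$. For each column $j$ in which rows $y$ and $y'$ differ, impose $f_j\ge0$ if $f_j(z)\ge0$, and $f_j\le-\eta$ otherwise. For small $\eta$, the resulting polyhedron $Q$ contains $z$. The label $y'$ is preferred to $y$ throughout $Q$. The point of $Q$ nearest to $x$ lies in $\mathcal U(x)$. It is the projection of $x$ onto the flat defined by its active constraints, so it is a candidate.

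Apply Cramer's rule to the Gram matrix of the gradients. Whether a candidate is defined, whether it lies in $\mathcal U(x)$, and its label are then determined by the signs of $l+2$ polynomials of degree $O(l)$ in the parameters. By Warren's bound in the form given in [14], $N\ge P$ polynomials of degree at most $D$ in $P$ variables have at most $(8eDN/P)^P$ sign patterns. So the number of error patterns on $m\ge P$ examples is
$$\Pi(m)\le\big(2^{O(\mu_M)}m/P\big)^P.$$

The inequality $2^m\le\Pi(m)$ forces $m=O(P\mu_M)$. This bounds the AG-dimension, and Theorem 1 gives the agnostic bound. For $m\ge8/\epsilon$, the probability that some hypothesis of risk above $\epsilon$ is correct on $m$ random examples is at most $2\Pi(2m)2^{-\epsilon m/2}$ [18]. This gives the realizable bound.

For $p\in\{1,\infty\}$, use the point of $Q\cap\mathcal U(x)$ nearest to $x$ in Euclidean distance. Add to each candidate the equations of the affine hull of one of the $3^d$ nonempty faces of $\mathcal U(x)$. The rest of the argument is unchanged. $\square$

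## 4 Dilemmas and lower bounds for proper learning

Adversarial N-shattering uses pairs of examples on which no predictor can be simultaneously correct. We need a weaker notion, in which a hypothesis may be correct on a whole group of examples but must pay for this elsewhere.

**Definition 3** (Dilemma). Let $q\ge2$ and $\Gamma\ge1$. An *$(m,q,\Gamma)$-dilemma* for $\mathcal H$ consists of a finitely supported distribution $\mathcal F$ and $m$ groups of $q$ examples each, with two properties.

1. For every choice of one example from each group, some $h\in\mathcal H$ has $R_{\mathcal U}(h;\mathcal F)=0$ and is correct on all unchosen examples of the groups.
2. Call a group *clean* for $h$ if $h$ is correct on all its examples. For every $h\in\mathcal H$, the fraction of clean groups is at most $\Gamma R_{\mathcal U}(h;\mathcal F)$.

**Lemma 1.** *If $\mathcal H$ has an $(m,q,\Gamma)$-dilemma, then $d_G^{\mathcal U}(\mathcal H)\ge m$. If also $\epsilon\le1/(48\max\{q,\Gamma\})$, then*
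$$m^{re}_{\mathcal H,\mathcal U}(\epsilon)=\Omega\Big(\frac{m\log q}{\epsilon}\Big),\qquad\text{and for }q=2,\qquad m^{ag}_{\mathcal H,\mathcal U}(\epsilon)=\Omega\Big(\frac{m}{\Gamma\epsilon^2}\Big).$$

The proof is in the Appendix.

## 5 Lower bounds for all-pairs and binary codes

The following theorem is our main result.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal H$ be either*

- *$\mathcal H_{\rm AP}$, with $\Delta=k$ and $N=dk^2$; or*
- *$\mathcal H_M$ for a binary code of distance $\Delta$, with $N=d\Delta$.*

*Suppose that $d,\Delta\ge C$, and put $\rho=\min\{1,d/\Delta\}$. For all $p\in[1,\infty]$, $r>0$ and $\epsilon\le c\rho$,*
$$d_G^{\mathcal U}(\mathcal H)\ge cN\mu(d,\Delta),\qquad m^{re}_{\mathcal H,\mathcal U}(\epsilon)\ge \frac{cN(\mu(d,\Delta)+\log\frac1\epsilon)}{\epsilon},\qquad m^{ag}_{\mathcal H,\mathcal U}(\epsilon)\ge\frac{c\rho N\mu(d,\Delta)}{\epsilon^2}.$$

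In both classes, two labels are compared by a vote of halfspaces. We prove two lemmas about votes and then combine many copies of them.

Let $E$ be a Euclidean space and $B\subset E$ an origin-symmetric convex body. We call $x+B$ the ball of $x$. A *vote* is a list $G=(G_1,\dots,G_L)$ of halfspaces, each of which may be open, closed or trivial (empty or all of $E$). Fix a threshold $T$. The vote is *right* on $(x,1)$ if every point of $x+B$ lies in at least $T$ of the halfspaces. It is right on $(x,0)$ if every point of $x+B$ lies in at most $T-1$ of them. We write $\operatorname{err}(G;\mathcal F)$ for the $\mathcal F$-probability that $G$ is not right.

Given linear forms $w_1,\dots,w_n$, a vector $\theta\in\mathbb R^n$ *fits* $(x,1)$ if the $T$-th largest of the functions $w_j-\theta_j$ is positive throughout $x+B$. It fits $(x,0)$ if this quantity is negative throughout $x+B$. By compactness, fitting is preserved under sufficiently small uniform perturbations of the functions.

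### 5.1 Pinning all the halfspaces of a vote

The first lemma uses examples that lie near $s$ hyperplanes at once. Each hyperplane is then tested by a fraction of order $s/n$ of the distribution.

**Lemma 2.** *Let $L\le n+2$, and let $s$ be even with $2\le s\le n/20$. Assume that*

(i) *any $2s$ of the forms $w_j$ are linearly independent;*

(ii) *for every $s$-set $S\subset[n]$ there is a point $x_S$ at which $w_j$ vanishes exactly for $j\in S$, and at which exactly $T-1-s/2$ of the forms are positive.*

*Let $\mathcal I=\prod_j[\alpha_j,\beta_j]$, let $O\subset E$ be bounded, and let $\eta>0$. There is a finitely supported distribution $\mathcal P$ on $E\times\{0,1\}$ with the following properties.*

(a) *Every $\theta\in\mathcal I$ fits every example of $\mathcal P$. Each example has an $s$-set $S$ such that, for $j\notin S$, the function $w_j-\theta_j$ has the strict sign of $w_j(x_S)$ throughout its ball.*

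(b) *If $\operatorname{err}(G;\mathcal P)<s/(32n)$, then, after reordering $G$, there is $\hat\theta\in\mathcal I$ such that*
$$x\in G_j\iff w_j(x)>\hat\theta_j\qquad\text{whenever } j\in[n],\ x\in O,\ |w_j(x)-\hat\theta_j|\ge\eta.$$

*Proof.* For each $s$-set $S$, let $F_S=\{x:w_i(x)=0\text{ for }i\in S\}$. Choose vectors $y_{S,i}$ with $w_{i'}(y_{S,i})=\mathbb 1(i=i')$ for $i,i'\in S$, and write $y_S(a)=\sum_{i\in S}a_iy_{S,i}$ for $a\in\mathbb R^S$. Choose a set $X_S\subset F_S$ of $2L(\dim F_S+1)$ points, any $\dim F_S+1$ of which are affinely independent. Take them so close to $x_S$ that the forms outside $S$ keep their signs. Put $\rho_j=\max_Bw_j$, and fix $K_0>\max_j(|\alpha_j|+|\beta_j|+\rho_j+1)$.

The distribution $\mathcal P$ depends on a large number $\Lambda$. It is the equal mixture of a coarse family and a fine family.

*The coarse family.* Draw $S$ and $x\in X_S$ uniformly. Draw $\sigma$ uniformly among the vectors in $\{\pm1\}^S$ with $s/2$ or $s/2+1$ positive entries. The example is $\Lambda x+K_0y_S(\sigma)$, with label $0$ in the first case and $1$ in the second. For large $\Lambda$, these examples satisfy (a).

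Write each nontrivial halfspace as $\{f\ge0\}$ or $\{f>0\}$, where $f=v+f(0)$ and $v$ is a linear form of norm one. We claim that there are $c_1,C_1>0$, independent of $\Lambda$ and $G$, with the following property. If $G$ has error below $s/(16n)$ on the coarse family, then for each $j$, and for at least half of the sets $S\ni j$, some halfspace of $G$ satisfies
$$v(y_{S,j})\ge c_1,\qquad|f(0)|\le C_1,\qquad\|v|_{F_S}\|\le C_1/\Lambda.\tag{2}$$

To see this, fix $j$. For $S\ni j$, pair each balanced $\sigma$ having $\sigma_j=-1$ with the vector obtained by flipping $\sigma_j$. There are $\frac12\binom s{s/2}$ disjoint pairs among at most $2\binom s{s/2}$ vectors. Call $(S,x)$ *good* if $G$ is right on both examples of some pair. If $(S,x)$ is not good, the conditional error is at least $1/4$. Since $\Pr[j\in S]=s/n$, fewer than a quarter of the $(S,x)$ with $j\in S$ are not good. So for at least half of the sets $S\ni j$, at least half of the points of $X_S$ are good.

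Take a good $(S,x)$, and let $(x^0,0)$ and $(x^1,1)$ be the examples of such a pair. For every $b\in B$, some halfspace contains $x^1+b$ but not $x^0+b$. For a given halfspace, these $b$ lie in a slab of width $v(x^1-x^0)=2K_0v(y_{S,j})$. Some halfspace accounts for at least a $1/L$ fraction of the volume of $B$. Its slab has width bounded below, which gives the first inequality in (2). Its boundary passes within a bounded distance of $\Lambda x$, so $|f(\Lambda x)|$ is bounded independently of $\Lambda$ and $G$.

If half of $X_S$ is good, one halfspace serves $\dim F_S+1$ of its points. The affine function $x\mapsto f(\Lambda x)$ is then bounded on an affine basis of $F_S$, taken from a fixed finite collection. So its value at $0$ and its gradient on $F_S$ are bounded. This proves the claim.

*The fine family.* Put $K_1=K_0+1+\max_j(C_1\|w_j\|+\rho_j)$. For each $s$-set $S$ and each $S'\subset S$ of size $s/2$, form a *packet* of four examples $R_0x_S+y_S(a)$, as follows.

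1. Label $0$. Take $a_i=\alpha_i-\rho_i-1/\Lambda$ on $S'$, and $a_i=K_1$ on $S\setminus S'$.
2. Label $1$. Take $a_i=\beta_i+\rho_i+1/\Lambda$ on $S'$, $a_i=K_1$ for one index of $S\setminus S'$, and $a_i=-K_1$ for the others.
3. Two *guards* with label $0$. Add $\pm2K_1\sigma$ to the vector $a$ of item 2, for a fixed balanced $\sigma\in\{\pm1\}^S$.

Choose $R_0$ so large that, for all $\Lambda\ge1$ and at all these centers, each $w_j$ with $j\notin S$ has the sign of $w_j(x_S)$ and absolute value at least $K_1$. These examples satisfy (a), and they stay in a bounded region as $\Lambda\to\infty$. The fine family draws a uniform example from a uniform packet.

Suppose that (b) fails for a sequence of votes with $\Lambda\to\infty$. Each vote has error below $s/(16n)$ on both families. Pass to a subsequence along which the same halfspaces are trivial, the forms $v$ converge, the numbers $f(0)$ converge in $[-\infty,\infty]$, and the sets $S$ and halfspace indices supplied by the claim do not change.

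*The directions are correct.* If a limit form is a combination of at most $s$ of the $w_i$, this representation is unique by (i). Call its index set the *support* of the halfspace. By (2), the halfspace supplied for $(j,S)$ has its support inside $S$ and a positive coefficient on $w_j$.

Call $j$ *pinned* if one of the halfspaces supplied for it has support $\{j\}$, and let $u$ be the number of unpinned indices. At most $L-(n-u)\le u+2$ halfspaces have a support of size at least two. For an unpinned $j$, at least half of the sets $S\ni j$ contain such a support through $j$. A support of size $t$ through $j$ lies in a random $S\ni j$ with probability at most $(s/n)^{t-1}$. Summing over the unpinned indices gives
$$\frac u2\le(u+2)\max_{t\ge2}t\,20^{1-t}=\frac{u+2}{10}.$$
Hence $u=0$. After reordering, the function defining $G_j$ converges to $(w_j-\hat\theta_j)/\|w_j\|$ for each $j\in[n]$, where $|\hat\theta_j|\le C_1\|w_j\|$.

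*The thresholds are correct.* Fix $j$. A fraction $s/(2n)$ of the packets have $j\in S'$, and a fraction below $s/(4n)$ contain an error. So $G$ is right on a whole packet with $j\in S'$. For large $\Lambda$, whenever $|w_i|\ge K_1$ at one of its centers, membership in $G_i$ follows the sign of $w_i$ on that entire ball.

Each guard ball therefore lies in $T-1$ of $G_1,\dots,G_n$. So no halfspace $G_i$ with $i>n$ meets a guard ball. Its complement is convex, so it also misses the ball of item 2. On that ball, the indices outside $S'$ supply exactly $T-s/2$ votes, so $G_j$ must contain the ball. The ball has a point with $w_j=\beta_j+1/\Lambda$, and thus $\hat\theta_j\le\beta_j$.

On the ball of item 1, the indices outside $S'$ already supply $T-1$ votes, so $G_j$ misses it. This gives $\hat\theta_j\ge\alpha_j$.

Thus $\hat\theta\in\mathcal I$. Convergence is uniform on $O$, so the conclusion of (b) holds for large $\Lambda$ in the subsequence. This is a contradiction. $\square$

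### 5.2 A dilemma for votes

The second lemma turns each free threshold into many groups. Its statement includes side conditions that are needed only for all-pairs voting.

**Lemma 3.** *Let $B$ be the $\ell_p$ ball of radius $r$ in $E=\mathbb R^{d'}$. Let $L,n,s$ be as in Lemma 2, with $n/3\le T\le2n/3$. Let $\nu,\kappa,V$ be positive integers such that*
$$\nu4^\kappa\le n/600,\qquad 2\nu+2s+5\le d',\qquad\text{and either }V=1\text{ or }\nu=\kappa=1.$$
*Read the first $2s+2$ coordinates as the coefficients of a polynomial $\xi$. Fix nodes $\tau_1<\dots<\tau_n$ and signs $\chi_1,\dots,\chi_n$, at most $n/50$ of which are negative. Then there are linear forms $w_j$, a finitely supported distribution $\mathcal F$, and $\lfloor n/400\rfloor\nu\kappa$ groups of $2V$ examples with the following properties.*

(a) *For every choice of one example per group, some $\theta$ fits all examples of $\mathcal F$ and all unchosen examples. On each of their balls, all but at most $n/5$ of the functions $w_j-\theta_j$ with $j\le T$ are positive throughout.*

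(b) *For $j\le0.99n$, we have $w_j=\chi_j\xi(\tau_j)$, and $\theta_j$ does not depend on the choice.*

(c) *For every vote $G$, the fraction of groups on which $G$ is entirely right is at most $\max\{64n/s,6V\}\operatorname{err}(G;\mathcal F)$.*

*Proof.* Besides $\xi$, we use coordinates $z,z'\in\mathbb R^\nu$ and $u,v,v'\in\mathbb R$. Put
$$A=2^\kappa,\qquad W=A^\nu,\qquad\eta=\frac1{8W},\qquad\varphi(z)=\sum_{t=1}^\nu A^{t-1}z_t.$$
Rescale $z$ so that $B$ contains every point with $z\in[-A,A]^\nu$ and all other coordinates zero. Let $Z$ be an integer bounding all $|z_t|$ on $B$, and put $K=4(Z+V)W$. The other coordinates will be rescaled below.

Define sets of digits $D_0,\dots,D_{2\kappa}$. The set $D_0$ is $\{0,\dots,A-1\}$. The sets $D_{2i-1}$ and $D_{2i}$ consist of the digits whose $i$-th bit is $0$ and $1$, respectively.

*The halfspaces.* For each $g\in[\lfloor n/400\rfloor]$, take a *word* $c_g\in\{0,\dots,VW-1\}$. Consider the following affine functions.

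- *Decoders:* $\eta\pm(z_t+z'_t-Kb-a)$, for $t\in[\nu]$, $0\le b\le2\kappa$ and $a\in D_b$.
- *Registers:* $v\pm(\varphi(z)+u-Kg-c_g)$, for each $g$.
- *Switches:* $\nu+1$ copies of $\frac12-v$, and the two functions $1\pm v'$.

For $v>0$, each decoder or register pair defines a slab. At least one member of the pair is positive at every point, and both are nonnegative exactly on the slab. Let $\Sigma$ be the number of these pairs. Then $\Sigma\le\nu A^2+n/400$, so we have listed $2\Sigma+\nu+3\le n/100$ functions.

Give these functions the last indices in $[n]$. Let the first $T-\Sigma-\nu-3$ functions be the constant $1$, and let the next $n-T-\Sigma$ be the constant $-1$. Finally, add $\chi_j\xi(\tau_j)$ to the $j$-th function, and write the result as $w_j-\theta_j$. Only the register thresholds depend on the words. Let $\mathcal I$ be the smallest box containing all resulting vectors $\theta$.

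*The examples.* Unspecified coordinates are zero, and $\gamma$ ranges over $\{0,\dots,V-1\}$.

- The *group* $(g,t,i)$, for $t\in[\nu]$ and $i\in[\kappa]$, has one example for each $\gamma$ and each $b\in\{2i-1,2i\}$. That example has label $0$, $z'_t=Kb$, $u=Kg+W\gamma$ and $v=3/4$.
- The *cover* $(g,\gamma)$ has label $1$, all $z'_t=-K$, $u=Kg+W\gamma$ and $v=1/8$.
- Its two *guards* have label $0$ and are obtained by shifting $(u,v')$ by $\pm(K/2,2)$.

First let only $z\in[-Z,Z]^\nu$ vary around these centers. By the choice of $K$, a decoder slab can be reached only when $z'_t=Kb$. Also, $\varphi(z)+u$ stays at distance more than $2$ from every interval $[Kg',Kg'+VW-1]$, except for $g'=g$ at a group example or a cover.

At a cover, at least $T$ functions are therefore positive. At a guard, exactly $T-1$ are nonnegative. At a group example, the number of nonnegative functions is $T-\nu-1$ plus the number of slabs containing the point.

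To reach $T$ at a group example, the point must lie in one decoder slab for each digit position and in the slab of register $g$. Then each $z_t$ is within $\eta$ of the $t$-th base-$A$ digit of some $c'\in\{0,\dots,W-1\}$, and
$$|W\gamma+c'-c_g|\le\tfrac34+\tfrac18.$$
Hence $c_g=W\gamma+c'$. In the group $(g,t,i)$, this can happen only at the one example for which $\gamma=\lfloor c_g/W\rfloor$ and $D_b$ contains the $t$-th digit of $c_g$. Since $V=1$ or $\nu=\kappa=1$, the words can be selected so that these exceptional examples are any prescribed choice.

Now rescale all coordinates other than $z$ by a common factor, so that they are very small on $B$. By continuity, each of the finitely many vectors $\theta$ fits the covers, the guards and its unchosen group examples. The first $T-\Sigma-\nu-3\ge T-n/100$ functions stay positive on their balls.

*Pinning.* Condition (i) of Lemma 2 holds because evaluations at $2s$ distinct nodes are independent. For (ii), let $x_S$ have
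$$\xi(X)=(\tau^*-X)\prod_{i\in S}(X-\tau_i)^2$$
and all other coordinates zero, where $\tau^*$ is not a node. As $\tau^*$ increases, the number of positive forms changes by at most one at each node. It starts at no more than $n/50$ and ends at no less than $n-s-n/50$. So we may choose $\tau^*$ to make it $T-1-s/2$.

At least $T-1-s/2-n/50$ nodes then lie below $\tau^*$. Thus $w_j(x_S)>0$ for all but at most $1+3s/2+n/25\le n/5$ indices $j\le T$.

Apply Lemma 2 with $O$ equal to the union of the balls constructed above. Let $\mathcal F$ be the equal mixture of $\mathcal P$ and the uniform distribution on covers and guards. This proves (a). Property (b) holds in the original coordinates after multiplying all forms and thresholds by one positive constant.

*Proof of (c).* If $\operatorname{err}(G;\mathcal P)\ge s/(32n)$, the bound is trivial. Otherwise, Lemma 2(b) applies. Each register has $3V$ covers and guards, and $G$ is right on all of them for all but a fraction $6V\operatorname{err}(G;\mathcal F)$ of the registers. Fix such a register $g$ and one of its groups. It suffices to show that $G$ is not entirely right on this group.

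Let $G^+$ and $G^-$ be the halfspaces of $G$ matched to the two functions of register $g$, according to the sign $\pm$. For $c=W\gamma+c'\in\{0,\dots,VW-1\}$ with $0\le c'<W$, define two points.

- $P_c$ is the center of the group example matching $c$, with $z$ replaced by the digit vector of $c'$.
- $Q_c$ is the center of the cover $(g,\gamma)$, with $z$ replaced by this digit vector plus $(\frac12,0,\dots,0)$.

Each lies in the corresponding ball. At both points, and for any thresholds in $\mathcal I$, all functions outside register $g$ have absolute value at least $\eta$. By Lemma 2(b), their halfspaces supply exactly $T-2$ votes at $P_c$ and exactly $T-1$ at $Q_c$.

At the two translates of $Q_c$ in the guard balls, $G_1,\dots,G_n$ supply exactly $T-1$ votes. So no further halfspace contains either translate, and none contains their midpoint $Q_c$. Since $G$ is right on the cover, $Q_c\in G^+\cup G^-$.

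The plus function of register $g$ is larger by $1/8\ge2\eta$ at $P_c$ than at $Q_c$. The minus function is larger by $1/8$ at $P_{c+1}$ than at $Q_c$. Lemma 2(b) gives, for $c<VW-1$,
$$P_c\in G^+\quad\text{or}\quad P_{c+1}\in G^-.$$
Because $\hat\theta\in\mathcal I$, we also have $P_0\in G^-$ and $P_{VW-1}\in G^+$. The least $c$ with $P_c\in G^+$ therefore has $P_c\in G^+\cap G^-$. This point receives at least $T$ votes and lies in a ball of the group, whose label is $0$. $\square$

### 5.3 Proof of Theorem 3

We use one or more *zones* $i$, each with two labels $y_0^i<y_1^i$.

For a binary code there is one zone. Let $y_0^1$ be the smallest label that belongs to a pair of rows at distance $\Delta$, and let $y_1^1$ be a label at distance $\Delta$ from it. Put $n=L=\Delta$ and $T=\lfloor\Delta/2\rfloor+1$. Each column in which the two rows differ casts a vote when its output agrees with row $y_1^1$.

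For all-pairs voting, take $\lfloor k/200\rfloor$ zones with disjoint pairs of labels. Call the remaining labels *neutral*; there are at least $0.99k$ of them. The votes of zone $i$ are the losses of $y_0^i$ and the wins of $y_1^i$. Put $L=2k-2$, $T=k$ and $n=2k-4$. The $n$ indices correspond to the duels involving exactly one of $y_0^i,y_1^i$.

In both cases, $y_1^i$ has a strictly higher score than $y_0^i$ exactly when there are at least $T$ votes. Hence, for every $h\in\mathcal H$,
$$h=y_1^i\ \Rightarrow\ \text{at least }T\text{ votes},\qquad h=y_0^i\ \Rightarrow\ \text{at most }T-1\text{ votes}.\tag{3}$$

*Nodes and signs.* For a binary code, take any increasing nodes and all $\chi_j=1$. For all-pairs voting, give distinct nodes to the duels in the following order: duels between a label $y_1^i$ and a neutral label, then duels between different zones, then duels between a label $y_0^i$ and a neutral label. In zone $i$, a duel with another zone has $\chi_j=1$ if a win for the larger label is a vote in zone $i$, and $\chi_j=-1$ otherwise. All other signs are $1$. At most $k/50\le n/50$ signs in a zone are negative.

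*The examples.* Write points of $\mathbb R^d$ as $(Re,R\omega,x)$, where $e\in\mathbb R^{d_0}$, $d_0=\lfloor d/2\rfloor-2$, $\omega\in\mathbb R^2$ and $x\in E=\mathbb R^{\lceil d/2\rceil}$. The large number $R$ is chosen last.

Apply Lemma 3 to each zone, with $s=2\lfloor\min\{d,n\}/40\rfloor$ and common parameters $\nu,\kappa,V$ specified below. For $t\in[d_0]$, the *station* $(i,t)$ is the copy of $E$ on which $e$ is the $t$-th unit vector and $\omega=(i,i^2)$. Place the examples of zone $i$ in each of its stations, replacing the labels $0,1$ by $y_0^i,y_1^i$. Let $\mathcal F$ be the average of the distributions of all stations.

Restrict the vote of any $h\in\mathcal H$ to a station. By (3), it is right on every example on which $h$ is correct. Averaging Lemma 3(c) over the stations proves property 2 of a dilemma, with $\Gamma=\max\{64n/s,6V\}$.

*Realizing a choice.* Choose one example per group, and let $\theta^{i,t}$ be the vector supplied by Lemma 3(a) for station $(i,t)$. With the forms $w_j$ of zone $i$, put
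$$F_j^i=w_j(x)-\sum_t\theta_j^{i,t}e_t.$$
The ball of an example projects onto its ball in the station, and $e$ and $\omega$ vary by at most $r/R$ in each coordinate on it. There are finitely many examples and choices, and the inequalities used below are strict. So for large $R$ it suffices to check the construction within the stations.

For a binary code, use $F_j^1$ times the entry of row $y_1^1$ in the $j$-th differing column. Make every other column constant and equal to the common entry of the two rows. With fewer than $\Delta/2$ votes, the unique nearest row is $y_0^1$. With more than $\Delta/2$ votes, it is $y_1^1$. With exactly $\Delta/2$ votes, $y_0^1$ is a nearest row, and every other nearest row is at distance $\Delta$ from it. The choice of $y_0^1$ makes it win this tie. The predictor is thus correct on every fitted example.

For all-pairs voting, define the duels as follows.

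- The label $y_0^i$ always beats $y_1^i$.
- The neutral labels play a fixed tournament in which each wins at most $k/2$ duels.
- A duel between zone $i$ and a neutral label casts a vote where $F_j^i\pm K'(\omega_2-2i\omega_1+i^2)$ is positive, and no vote where it is negative. The sign is $+$ for $y_0^i$ and $-$ for $y_1^i$. The added term vanishes in the stations of zone $i$. For large $K'$, it makes the neutral label win on all balls of other zones.
- A duel between zones $i$ and $i'$ is won by the larger label where $\xi(\tau)-\psi(\omega_1)\ge0$. Here $\tau$ is its node and $\psi$ is affine. Its index in both zones is at most $0.99n$. By Lemma 3(b), we can choose $\psi(i)$ and $\psi(i')$ so that it has the required threshold in each zone.

Consider a fitted ball of zone $i$. Every neutral label wins at most $0.51k$ duels, and every label of another zone wins at most $0.01k$. The duels of $y_1^i$ with neutral labels have indices at most $T$. By Lemma 3(a), $y_1^i$ wins at least $0.99k-n/5\ge0.59k$ of them. So the output is $y_0^i$ or $y_1^i$, and the vote decides which. This proves property 1.

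*Parameters.* In both cases we have built an $(m,2V,\Gamma)$-dilemma with
$$m=\Omega(N\nu\kappa),\qquad\Gamma=\max\{64n/s,6V\},\qquad n/s=O(1/\rho).$$

First take $V=1$, $\nu=\lfloor\min\{d,n\}/2400\rfloor$ and $\kappa=\lfloor\log_4(n/(600\nu))\rfloor$. For large $C$, these satisfy the hypotheses of Lemma 3, and $\nu\kappa=\Omega(\mu(d,\Delta))$. Lemma 1 gives all the asserted bounds except the term $\log\frac1\epsilon$.

For that term, take $\nu=\kappa=1$ and $V=\lfloor1/(288\epsilon)\rfloor$. Lemma 1 gives $m^{re}_{\mathcal H,\mathcal U}(\epsilon)=\Omega(N\log(1/\epsilon)/\epsilon)$. The larger of the two realizable bounds is at least half their sum. $\square$

## 6 The AG-dimension gives the sample complexity

Two rows of the all-pairs code differ in $2k-3$ columns, so $\mu_M=O(\mu(d,k))$ for this code. Theorems 2 and 3 now give matching bounds.

**Corollary 1.** *Let $p=2$ and $r>0$, and let $c,C$ be as in Theorem 3.*

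(a) *For $\mathcal H=\mathcal H_{\rm AP}$, $d,k\ge C$ and $\epsilon\le c\min\{1,d/k\}$,*
$$d_G^{\mathcal U}(\mathcal H)=\Theta\big(dk^2\mu(d,k)\big),\qquad m^{re}_{\mathcal H,\mathcal U}(\epsilon)=\Theta\Big(\frac{dk^2(\mu(d,k)+\log\frac1\epsilon)}\epsilon\Big).$$
*If also $d\ge k$, then $d_G^{\mathcal U}(\mathcal H)=\Theta(dk^3)$ and $m^{ag}_{\mathcal H,\mathcal U}(\epsilon)=\Theta(dk^3/\epsilon^2)$.*

(b) *Let $\mathcal H=\mathcal H_M$ for a binary code of length $l\ge4C$ and distance at least $l/4$. For $d\ge C$ and $\epsilon\le c\min\{1,d/l\}$,*
$$d_G^{\mathcal U}(\mathcal H)=\Theta\big(dl\mu(d,l)\big),\qquad m^{re}_{\mathcal H,\mathcal U}(\epsilon)=\Theta\Big(\frac{dl(\mu(d,l)+\log\frac1\epsilon)}\epsilon\Big).$$
*If also $d\ge l$, then $d_G^{\mathcal U}(\mathcal H)=\Theta(dl^2)$ and $m^{ag}_{\mathcal H,\mathcal U}(\epsilon)=\Theta(dl^2/\epsilon^2)$.*

*The displayed formulas also hold for $p\in\{1,\infty\}$, provided that $d\le k$ in (a) and $d\le l$ in (b).*

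For all-pairs voting with $d\ge k$ and $p=2$, this measures the slack in Theorem 1. The agnostic upper bound is tight. In the realizable upper bound, the product $k\log\frac1\epsilon$ can be replaced by the sum $k+\log\frac1\epsilon$, and no further improvement is possible. By (1), both lower bounds are too small by a factor $\Omega(k/\log k)$.

The increase depends on the code. Two rows of the one-vs-all code differ in only two columns, so Theorem 2 gives $d_G^{\mathcal U}(\mathcal H_{\rm OvA})=O(dk\log k)$ for $p=2$. A $k\times k$ Hadamard code has the same number of parameters, but its AG-dimension is $\Theta(dk^2)$ when $d\ge k\ge 4C$.

## 7 Conclusion

An $\ell_p$ adversary polynomially increases the proper sample complexity of all-pairs voting and of binary codes with distance proportional to their length. For the Euclidean ball in high dimension, the AG-dimension determines the agnostic sample complexity of these classes up to constants, and the AN-dimension does not. When $d<\Delta$, our agnostic bounds differ by a factor of order $\Delta/d$. We prove upper bounds only for $p\in\{1,2,\infty\}$. The constructions also use an unbounded domain and weights of high precision, and it remains open how the bounds change under a margin assumption.

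## A Appendix

*Proof of Lemma 1.* By property 2, the hypothesis in property 1 has no clean group. It therefore errs on exactly the chosen examples. It follows that the group examples are distinct and lie outside the support of $\mathcal F$. It also follows that the first examples of the $m$ groups are shattered, so $d_G^{\mathcal U}(\mathcal H)\ge m$.

For the other two bounds, choose one example from each group independently and uniformly. Let $h$ be the learner's output on $n$ samples.

*The realizable case.* Give mass $\pi=24\epsilon/m$ to each unchosen example. Distribute the remaining mass, which is at least $1/2$, according to $\mathcal F$. This distribution is realizable. Suppose that $n\le(\ln q)/(2\pi)$, so that $(1-\pi)^n\ge e^{-2\pi n}\ge1/q$.

Let $X$ count the unchosen examples of a fixed group that are absent from the sample. Then $\mathbb EX\ge1/2$. Since $1-2\pi\le(1-\pi)^2$, we also have $\mathbb E[X(X-1)]\le(\mathbb EX)^2$. Hence
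$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb E[X^2]}\ge\frac13.$$

Given the sample, the chosen example is uniform among the $X+1$ unseen examples of the group. So when $X>0$, with conditional probability at least $1/2$, either the group is clean or $h$ errs on one of its unchosen examples. Let $Y$ be the fraction of groups for which one of these two things happens. Then $\mathbb EY\ge1/6$, and so $\Pr[Y>1/12]\ge1/11$.

If $h$ has risk at most $\epsilon$, however, then
$$Y\le2\Gamma\epsilon+\frac{\epsilon}{\pi m}\le\frac1{12}.$$
For some choice, the learner therefore fails with probability at least $1/11>1/12$.

*The agnostic case.* Let $q=2$, $\gamma=1/(2\Gamma)$ and $\alpha=8\epsilon/\gamma\le1/2$. Give mass $1-\gamma$ to $\mathcal F$. In each group, give mass $\gamma(1-\alpha)/(2m)$ to the chosen example and $\gamma(1+\alpha)/(2m)$ to the other. The optimal risk is at most $\gamma(1-\alpha)/2$.

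Use $h$ to guess the chosen example in each group: guess the first example on which $h$ errs, or the first example if the group is clean. The group contributes at least
$$\frac\gamma m\Big(\frac{1-\alpha}2+\alpha\,\mathbb 1(\text{wrong guess})-\mathbb 1(\text{clean})\Big)$$
to the risk. Let $Y$ be the fraction of wrong guesses. By property 2, the excess risk is at least
$$\gamma\alpha Y+(1-\gamma-\gamma\Gamma)R_{\mathcal U}(h;\mathcal F)\ge8\epsilon Y.$$

Two of these distributions that differ in one group have Kullback–Leibler divergence
$$\frac{\gamma\alpha}m\ln\frac{1+\alpha}{1-\alpha}\le\frac{4\gamma\alpha^2}m.$$
Suppose that $n\le m/(8\gamma\alpha^2)=m/(1024\Gamma\epsilon^2)$. By Pinsker's inequality, the corresponding samples have total variation distance at most $1/2$. Each guess is then wrong with probability at least $1/4$. Thus $\mathbb EY\ge1/4$ and $\Pr[Y>1/8]\ge1/7$. For some choice, the excess risk exceeds $\epsilon$ with probability at least $1/7$. $\square$
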